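# Understanding Global Convergence under Data-Architecture Alignment via a Monotone Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural network changes its own features during training, which puts its dynamics outside the reach of fixed-kernel analyses. The main theorem of Kawaguchi, Zhang, and Deng (2022) describes these dynamics through an alignment condition: the target lies in the column space of the Jacobian. The theorem consists of a convergence rate, a necessity statement, and a statement about limit points. In this paper, we give a short, self-contained proof. The longest step of the original proof, a case analysis followed by a threshold-crossing argument, is replaced by the monotonicity of a weighted sum of the loss and the squared gradient norm. We obtain the rate with its original hypotheses and constant. The other two parts are false as printed: necessity requires a nonzero scale factor, and alignment at every iterate can be lost in the limit. We give a counterexample, prove corrected versions of both parts, and recover the original conclusion that limit points are global minima for the squared loss.

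## 1 Introduction

Kawaguchi, Zhang, and Deng (2022), henceforth KZD, proposed to explain the success of gradient-based training by a relation between the data and the architecture. Their explanation allows the Jacobian of the model to be rank deficient and to move far from its initial value. It is therefore useful to know how little analysis the explanation needs, and exactly what it guarantees.

We work in their setting. Given samples $((x_i,y_i))_{i=1}^n$, a model $f(x,\theta)\in\mathbb R^{m_y}$ with $\theta\in\mathbb R^d$, and a loss $\ell\ge0$, training minimizes

$$
\mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(f(x_i,\theta),y_i).
$$

We identify $n\times m_y$ matrices with their vectorizations. Let $F(\theta)\in\mathbb R^{nm_y}$ collect the $n$ outputs, and let $J(\theta)=\partial F(\theta)/\partial\theta$. For a matrix $Q$ with rows $q_i$, put $\mathcal L^*(Q)=\frac1n\sum_i\ell(q_i,y_i)$, so that $\mathcal L=\mathcal L^*\circ F$.

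The proof of KZD has three ingredients. The first is a convexity bound on the optimality gap, which quantifies a result on critical points by Kawaguchi, Huang, and Kaelbling (2019, Theorem 1). The second is the classical descent estimate and its summation over time (Nesterov, 2004). We keep both ideas and derive each inequality in one display.

The third and longest ingredient is the convergence of the gradients to zero. This fact is also classical (Bertsekas and Tsitsiklis, 2000). For diminishing learning rates, its usual proof first treats the lower limit and then excludes repeated crossings between two thresholds. KZD follow this route, as does the later work of Patel and Berahas (2022, Theorem 3.7). We instead use the decrease of the loss to cancel any increase of the squared gradient norm. Adding a compensating term to make a sequence monotone is a familiar device (Robbins and Siegmund, 1971). We are not aware of its use in place of this crossing argument, although it is elementary enough to be folklore.

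This paper makes the following contributions:

1. In Section 2 and Appendices A.1–A.3, we prove the main theorem from two inequalities and one monotone potential. Both learning-rate regimes are handled together, and no result of KZD is assumed.
2. In Subsection 2.2, we show that two parts of the printed theorem are false. Our statements add hypotheses only in those two parts.
3. In Section 3, we prove the global optimality of limit points for the squared loss with no added hypothesis. KZD had deduced it from one of the false parts.

## 2 Understanding the Alignment Theorem via a Monotone Potential

Subsection 2.1 describes the result informally. Subsection 2.2 presents the counterexample, Subsection 2.3 draws its consequences, and Subsection 2.4 gives the precise statements. Assumptions 1–3, Theorems 1–3, and Proposition 1 correspond to those of KZD.

### 2.1 Overview

#### 2.1.1 Model Structure and Alignment

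For $S\subseteq\{1,\dots,d\}$, let $\nu(\theta)$ be the vector obtained from $\theta$ by setting the coordinates outside $S$ to zero.

**Assumption 1** (Common model structure). *For some $S$, we have $F(\theta)=J(\theta)\nu(\theta)$ for all $\theta\in\mathbb R^d$.*

For instance, if the last layer is affine, we can take $S$ to index its weights and biases.

**Definition 1** (Alignment). A matrix $Y^*\in\mathbb R^{n\times m_y}$ is *aligned at* $\theta$ if $Y^*\in\operatorname{Col}(J(\theta))$.

Let $Y$ be the matrix of targets. Put $Y_\ell=Y$ for the squared loss, and $(Y_\ell)_{ij}=2Y_{ij}-1$ for cross-entropy losses. The *data-architecture alignment condition* of KZD is the alignment of $Y_\ell$.

#### 2.1.2 Global Convergence

**Theorem 1** (Informal version). *Under Assumption 1, gradient-based training has the following properties.*

*(i) If $Y_\ell$ is aligned at the iterates indexed by $\mathcal T$, then the best optimality gap among them is $O(1/\sqrt{|\mathcal T|})$. The implied factor depends on the coefficients that represent the output and the target in the columns of the Jacobian.*

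*(ii) The model can attain $F(\theta)=\eta Y_\ell$ with $\eta\ne0$ only where $Y_\ell$ is aligned.*

As in KZD, the formal version also has a part about limit points, which we examine first.

### 2.2 An Illustrative Counterexample

Under the assumptions and learning rates listed in Subsection 2.4 below, KZD (Section 2.4.2) assert the following. If $Y^*$ is aligned at $\theta^t$ for all large $t$, then each limit point $\hat\theta$ satisfies

$$
\mathcal L(\hat\theta)\le\mathcal L^*(\eta Y^*)\qquad\text{for all }\eta\in\mathbb R. \tag{1}
$$

To see that this can fail, take one sample with target $Y=(0,0,1)$, the squared loss, and

$$
F(a,b,u)=(a\cos u-b\sin u,\ \ a\sin u+b\cos u,\ \ b).
$$

The model is linear in $(a,b)$, so Assumption 1 holds. The objective is

$$
\mathcal L(a,b,u)=a^2+b^2+(b-1)^2,
$$

whose gradient is $4$-Lipschitz on $\mathbb R^3$. Gradient descent with learning rate $1/4$ satisfies Assumption 2 and condition (R1) below, with $\underline c=\bar c=1$ and $\epsilon=1/4$. Starting from $(1,\frac12,0)$, it produces $\theta^t=(2^{-t},\frac12,0)$. Since

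$$
J(a,b,0)=\begin{pmatrix}1&0&-b\\0&1&a\\0&1&0\end{pmatrix},\qquad \det J(a,b,0)=-a,
$$

every target is aligned at every iterate. Nevertheless, $\theta^t\to\hat\theta=(0,\frac12,0)$ and

$$
\mathcal L(\hat\theta)=\tfrac12>0=\mathcal L^*(Y).
$$

The same model shows that the necessity statement, printed for all real $\eta$, must exclude $\eta=0$. Indeed, $F(0)=0\cdot Y$, whereas $Y$ is outside $\operatorname{Col}(J(0))=\operatorname{span}\{(1,0,0),(0,1,1)\}$.

### 2.3 Implications

Alignment is not a closed condition. In the example, the coefficients $J(\theta^t)^{-1}Y=(-2^{t-1},1,-2^t)$ diverge. The last step of the original limit-point proof uses alignment at $\hat\theta$, although it was assumed only at the iterates.

There are two natural corrections: assume alignment at the limit point, or control the coefficients along the trajectory. Theorem 2 proves both. The rate in Theorem 3 needs no correction, because its constant already contains these coefficients.

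### 2.4 Formal Version of Theorem 1

The formal version consists of Proposition 1, Theorem 2, and Theorem 3. Their proofs are in Appendix A.

#### 2.4.1 Preliminaries

The iterates are $\theta^{t+1}=\theta^t-\alpha^t\bar g^t$, with learning rates $\alpha^t\ge0$.

**Assumption 2.** *For some $\underline c,\bar c>0$ and all $t$,*

$$
\nabla\mathcal L(\theta^t)^\top\bar g^t\ge\underline c\,\|\nabla\mathcal L(\theta^t)\|^2,\qquad \|\bar g^t\|^2\le\bar c\,\|\nabla\mathcal L(\theta^t)\|^2.
$$

**Assumption 3.** *Each $\ell(\cdot,y_i)$ is convex and differentiable, $F$ is differentiable, and $\nabla\mathcal L$ is $L$-Lipschitz.*

We take $L>0$, as the learning-rate formulas require. Given $Y^*$, define

$$
\hat\beta(\theta,\eta)=\eta J(\theta)^\dagger Y^*,\qquad r_\eta(\theta)=\|\nu(\theta)-\hat\beta(\theta,\eta)\|,
$$

where $\dagger$ denotes the pseudoinverse. This is the $\hat\beta$ of KZD, since $J^\dagger=(J^\top J)^\dagger J^\top$. If $Y^*$ is aligned at $\theta$, then $J(\theta)\hat\beta(\theta,\eta)=\eta Y^*$.

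**Proposition 1.** *Under Assumption 1, if $Y_\ell$ is not aligned at $\theta$, then $F(\theta)\neq\eta Y_\ell$ for every $\eta\ne0$.*

#### 2.4.2 Optimality at Limit Points

**Theorem 2.** *Let Assumptions 1–3 hold, together with one of the following conditions:*

- *(R1) $\epsilon\le\alpha^t\le\underline c(2-\epsilon)/(L\bar c)$ for all $t$, with some $\epsilon>0$;*
- *(R2) $\alpha^t\to0$ and $\sum_t\alpha^t=\infty$.*

*Let $\hat\theta$ be a limit point of $(\theta^t)_t$, and let $Y^*\in\mathbb R^{n\times m_y}$.*

*(a) If $Y^*$ is aligned at $\hat\theta$, then (1) holds.*

*(b) If $Y^*$ is aligned at $\theta^t$ for all large $t$, then for every $\eta\in\mathbb R$,*

$$
\mathcal L(\hat\theta)\le\mathcal L^*(\eta Y^*)+\liminf_{t\to\infty}\,r_\eta(\theta^t)\,\|\nabla\mathcal L(\theta^t)\|.
$$

*The last term vanishes, so that (1) holds, whenever $\hat\beta(\theta^t,1)$ is bounded along some subsequence of iterates converging to $\hat\theta$.*

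The inequality in (b) has exactly the printed hypotheses, and Subsection 2.2 shows that its last term cannot be omitted. For the squared loss with $Y^*=Y$, the hypothesis of (a) is also necessary. In that case (1) forces $F(\hat\theta)=Y$, so $Y$ is aligned at $\hat\theta$ by Proposition 1.

#### 2.4.3 Optimality Gap along the Iterates

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $\bar g^t=\nabla\mathcal L(\theta^t)$ and $\alpha^t=2\alpha/L$ with $\alpha\in(0,1)$. Suppose that $Y^*$ is aligned at $\theta^t$ for each $t$ in a nonempty finite set $\mathcal T\subseteq\mathbb N_0$. Then, for every $\eta\in\mathbb R$,*

$$
\min_{t\in\mathcal T}\mathcal L(\theta^t)\le\mathcal L^*(\eta Y^*)+\frac1{\sqrt{|\mathcal T|}}\sqrt{\frac{L\,\zeta_\eta\,\mathcal L(\theta^{t_0})}{2\alpha(1-\alpha)}},
$$

*where $t_0=\min\mathcal T$ and $\zeta_\eta=4\max_{t\in\mathcal T}\max(\|\nu(\theta^t)\|^2,\|\hat\beta(\theta^t,\eta)\|^2)$.*

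If $\mathcal T$ is infinite and $\zeta_\eta$, read as a supremum, is finite, then passing to finite subsets gives $\inf_{t\in\mathcal T}\mathcal L(\theta^t)\le\mathcal L^*(\eta Y^*)$.

Theorem 1 (i) is the case $Y^*=Y_\ell$. For the squared loss, $\mathcal L^*(Y_\ell)=0$. For cross-entropy losses, $\mathcal L^*(\eta Y_\ell)\to0$ as $\eta\to\infty$, so a fixed large $\eta$ gives the rate up to any prescribed accuracy.

## 3 Application to the Squared Loss

KZD use (1) to conclude that, for the squared loss, limit points are global minima whenever $Y$ is eventually aligned. This conclusion remains true, and it does not require alignment.

**Proposition 2.** *Let $\ell(q,y)=\|q-y\|^2$, and let Assumptions 1 and 3 hold on all of $\mathbb R^d$. Then $\mathcal L$ is a convex quadratic that depends only on the coordinates in $S$. If Assumption 2 and either (R1) or (R2) also hold, every limit point of $(\theta^t)_t$ is a global minimum of $\mathcal L$.*

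The proof is in Appendix A.4, and the proof of Theorem 1 does not use it. The proposition also shows that a globally Lipschitz gradient is a severe restriction for this loss. Our proofs of Theorems 2 and 3 need less: the Lipschitz bound on each segment $[\theta^t,\theta^{t+1}]$ and, for Theorem 2 (a), continuity of $\nabla\mathcal L$ at $\hat\theta$.

## 4 Conclusion

We have derived the alignment theorem from a convexity inequality, a descent inequality, and a monotone potential. The potential removes the separate treatment of zero gradients, the separate proofs for the two learning-rate regimes, and the crossing argument with its interlaced index sequences and tail estimate. Because it uses nothing about the model, it also replaces the second copy of that argument in KZD's analysis of their Exploration-Exploitation wrapper.

The rate holds as originally stated. The necessity and limit-point statements cannot be proved as printed, and we have proved them with the corrections described in Section 2.

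## Appendix A: Proofs

Write $\mathcal L_t=\mathcal L(\theta^t)$ and $\gamma_t=\|\nabla\mathcal L(\theta^t)\|$. We first record the two inequalities.

**Convexity.** If $Y^*$ is aligned at $\theta$, then $F-\eta Y^*=J(\nu-\hat\beta)$ at $\theta$. The convexity of $\mathcal L^*$ and the chain rule $\nabla\mathcal L=J^\top\nabla\mathcal L^*(F)$ give

$$
\mathcal L(\theta)-\mathcal L^*(\eta Y^*)\le\nabla\mathcal L^*(F)^\top(F-\eta Y^*)=\nabla\mathcal L(\theta)^\top(\nu-\hat\beta)\le r_\eta(\theta)\,\|\nabla\mathcal L(\theta)\|. \tag{2}
$$

**Descent.** With $s=-\alpha^t\bar g^t$, the Lipschitz bound and Assumption 2 give

$$
\mathcal L_{t+1}-\mathcal L_t=\int_0^1\nabla\mathcal L(\theta^t+\lambda s)^\top s\,d\lambda\le\nabla\mathcal L(\theta^t)^\top s+\frac L2\|s\|^2\le-\Big(\underline c-\frac{L\bar c\,\alpha^t}2\Big)\alpha^t\gamma_t^2. \tag{3}
$$

### A.1 Proof of Theorem 2

The idea is that the loss falls by at least a multiple of $\alpha^t\gamma_t^2$, while $\gamma_t^2$ rises by at most a multiple of the same quantity.

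**Lemma 1.** *Let $\mathcal L\ge0$ have an $L$-Lipschitz gradient. Under Assumption 2 and either (R1) or (R2), the sequence $\mathcal L_t$ converges and $\gamma_t\to0$.*

*Proof.* In both regimes, $A=\sup_t\alpha^t$ is finite and $\sum_t\alpha^t=\infty$. Moreover, the bracket in (3) is eventually at least a constant $\kappa>0$, namely $\underline c\epsilon/2$ under (R1) and $\underline c/2$ under (R2).

With $M=L\sqrt{\bar c}$, the Lipschitz bound gives $\gamma_{t+1}\le\gamma_t+L\alpha^t\|\bar g^t\|\le(1+M\alpha^t)\gamma_t$. Hence, with $K=2M+M^2A$, for all large $t$,

$$
\mathcal L_{t+1}-\mathcal L_t\le-\kappa\,\alpha^t\gamma_t^2,\qquad \gamma_{t+1}^2-\gamma_t^2\le K\alpha^t\gamma_t^2. \tag{4}
$$

Thus both $\mathcal L_t$ and the potential

$$
V_t=K\mathcal L_t+\kappa\gamma_t^2
$$

are nonnegative and eventually nonincreasing. Both converge, and therefore so does $\gamma_t^2$. The first inequality in (4) gives $\sum_t\alpha^t\gamma_t^2<\infty$. Since $\sum_t\alpha^t=\infty$, the limit of $\gamma_t^2$ is zero. ∎

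*Proof of Theorem 2.* By Lemma 1 and continuity, $\mathcal L_t\to\mathcal L(\hat\theta)$ and $\nabla\mathcal L(\hat\theta)=0$. For (a), apply (2) at $\hat\theta$. For (b), apply (2) at $\theta^t$ and take the lower limit. Along the subsequence in the final assertion, both $\nu(\theta^t)$ and $\hat\beta(\theta^t,\eta)=\eta\hat\beta(\theta^t,1)$ are bounded, so $r_\eta(\theta^t)\gamma_t\to0$ along it. ∎

### A.2 Proof of Theorem 3

Here $\underline c=\bar c=1$. Summing (3) over all $t\ge t_0$ and using $\mathcal L\ge0$, we get

$$
|\mathcal T|\min_{t\in\mathcal T}\gamma_t^2\le\sum_{t\ge t_0}\gamma_t^2\le\frac{L\,\mathcal L_{t_0}}{2\alpha(1-\alpha)}.
$$

Apply (2) at an iterate attaining this minimum, and use $r_\eta\le\|\nu\|+\|\hat\beta\|\le\sqrt{\zeta_\eta}$. ∎

### A.3 Proof of Proposition 1

If $F(\theta)=\eta Y_\ell$ with $\eta\neq0$, then $Y_\ell=J(\theta)\nu(\theta)/\eta\in\operatorname{Col}(J(\theta))$. ∎

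This completes the proof of Theorem 1.

### A.4 Proof of Proposition 2

Write $\theta=(w,u)$, where $w$ contains the coordinates in $S$. Assumption 1 gives $F(\lambda w,u)=\lambda\frac{d}{d\lambda}F(\lambda w,u)$. Hence $F(0,u)=0$, and $F(\lambda w,u)/\lambda$ is constant for $\lambda>0$. Letting $\lambda\downarrow0$ yields $F(w,u)=\partial_wF(0,u)\,w$, so $F$ is linear in $w$.

Fix $w$, and put $p(u)=\|F(w,u)\|^2$ and $q(u)=\langle Y,F(w,u)\rangle$. Then

$$
n\mathcal L(\lambda w,u)=\lambda^2p(u)-2\lambda q(u)+\|Y\|^2.
$$

For all $u,u'$ and $\lambda$, the Lipschitz bound implies

$$
\big\|\lambda^2(\nabla p(u)-\nabla p(u'))-2\lambda(\nabla q(u)-\nabla q(u'))\big\|\le nL\|u-u'\|.
$$

A bounded polynomial in $\lambda$ is constant, so both gradient differences vanish, and $p$ and $q$ are affine. Since $p\ge0$, the function $p$ is constant. Since $|q|\le\|Y\|\sqrt p$, so is $q$. Therefore

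$$
\mathcal L(w,u)=\mathcal L(w,0)=\tfrac1n\|\partial_wF(0,0)\,w-Y\|^2,
$$

which is a convex quadratic. By Lemma 1, every limit point is stationary, and hence is a global minimum. ∎
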